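\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\T{^{\rm T}}
\def\tX{\tilde X}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cE{\mathcal E}
\def\ve{\varepsilon}
\def\conv{\mathrm{conv}}
\def\avg{\mathop{\rm avg}\nolimits}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{\bf Optimal subgroup testing with an unknown number of change planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how weak the combined effect of several change planes can be and still be detected, when their number is unknown and the sum of their absolute effects is bounded. In the normal linear model with a fixed number $d$ of grouping variables, the smallest detectable mean squared effect has exact order $n^{-(d+2)/(2d+2)}$. A new test with finite-sample level attains this order for every design with bounded effect variables. No test does better if the planes may shift the intercept and the grouping variables have a density bounded by a multiple of a normal density. For logistic and probit models with a regular baseline design, the order is the same up to a factor $\sqrt{\log n}$. For growing $d$, the threshold is found within a factor $(\log n)^{3/4}$ in the linear probability model with normal grouping variables. For normal grouping variables of fixed dimension, the weighted average of the squared score test statistic (WAST) misses the optimal order by a power of $n$, whatever its weight.
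\end{abstract}

\noindent{\it Keywords:} Gaussian width; Minimax testing; Multiple change planes; Nonstandard tests; Subgroup detection

\section{Introduction}

A change plane splits a population into two subgroups by thresholding a linear combination of covariates \citep{fan,kang}. A heterogeneous population may need several such planes \citep{li}, and an analyst who is still asking whether any subgroup exists will not know how many. Different planes can also cancel each other on most of the population, so a test designed for one plane may overlook them.

Suppose that the response $Y_i$ depends on the covariates through $\tX_i\T\gamma+m_i$, where
\begin{equation}\label{model}
m_i=\sum_{t=1}^{T}X_i\T\beta_t\,\mathbf 1(Z_i\T\theta_t\ge0),\qquad \sum_{t=1}^T\|\beta_t\|_1\le B .
\end{equation}
Here $\tX_i\in\R^r$ is the baseline variable, $X_i\in\R^p$ is the effect variable, and $Z_i=(1,z_i\T)\T$ contains the grouping variables $z_i\in\R^d$. The number $T$, the planes and the subgroup sizes are unrestricted. Three examples are considered.

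\begin{example}\label{ex1}{\bf Normal linear model.}
$Y_i=\sigma(\tX_i\T\gamma+m_i+\epsilon_i)$, with independent standard normal errors and unknown $\sigma$.
\end{example}
\begin{example}\label{ex2}{\bf Logistic and probit models.}
$P(Y_i=1)=F(\tX_i\T\gamma+m_i)$, where $F$ is the logistic or normal distribution function and $\gamma$ ranges over a bounded set containing $0$.
\end{example}
\begin{example}\label{ex3}{\bf Mean model.}
$Y_i=\tX_i\T\gamma+m_i+\epsilon_i$, where the errors are independent and $\E e^{u\epsilon_i}\le e^{u^2/2}$ for all $u$. Their distributions are unknown and may differ. The case $Y_i\in\{-1,1\}$ is the linear probability model. The example also covers treatment effects in a randomized trial with bounded outcomes, through inverse probability weighted responses.
\end{example}

Let $Q$ be the projection of $\R^n$ onto the orthogonal complement of the baseline columns, and put $g=Qm$. The hypotheses are
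\begin{equation}\label{test}
H_0:\ g=0\qquad\text{versus}\qquad H_1:\ \|g\|^2\ge\Delta .
\end{equation}
Thus $\|g\|^2/n$ is the mean squared effect that the baseline cannot explain. The question is how small $\Delta$ can be.

Because the planes are not identified under $H_0$, existing tests either maximize a score statistic over them \citep{davies,lee,fan} or average it \citep{ap}. \citet{liu} introduced a weighted average with a closed form, the WAST, and reported gains in power over the supremum test (SST). They also extended it to multiple planes. Their theory treats a preset number of fixed planes with effects of order $n^{-1/2}$. It leaves open which multi-plane alternatives can be detected, and whether averaging is an efficient way to do so.

Both questions are answered here. In Example~\ref{ex1} with fixed dimensions and $B=1$, the threshold is $\Delta\asymp n^{d/(2d+2)}$. The upper bound holds for every design with bounded $X_i$, and the lower bound holds when the planes may shift the intercept and a multiple of a normal density dominates the density of $z_i$. The optimal test maximizes the score over all signed weights on the planes, subject to a variance constraint. By contrast, for normal grouping variables, every WAST needs $\Delta$ of order at least $\min\{n^{d/(d+2)},n^{1/2}\}$. If the error variances may differ, it needs $n^{d/(d+2)}$.

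The closest earlier results come from nonparametric testing. For $d=1$ the alternatives have bounded variation, and the exponent agrees with the Besov exponent of \citet{ls}; see also \citet{is}. That theory rests on orthogonal expansions, which halfspaces under an arbitrary design do not supply. \citet{wwg} bounded the testing radius of a convex cone by its Gaussian width, and Lemma~\ref{key} extends that bound to convex sets containing the origin. \citet{sx} found the metric entropy of convex combinations of halfspace indicators, which corresponds to the slower rate $n^{-(d+1)/(2d+1)}$ for estimation in mean square. The lower bound below combines their use of nearly orthogonal ridge functions with the sparse priors of signal detection \citep{baraud,is}.

Section~\ref{s2} presents the tests and their optimality. Section~\ref{s3} studies the weight of the WAST, and Section~\ref{s4} concludes. The assumptions and all proofs are in the Appendix.

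\section{Test Statistics}\label{s2}

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\varphi$ for the standard normal density in any dimension. The positive constants $c$ and $C$ may change from line to line. Probabilities are conditional on the covariates unless a distribution for them is specified.

\subsection{Preliminaries}

Call the vectors $\pm(X_{ik}\mathbf 1(Z_i\T\theta\ge0))_{i\le n}$, for $k\le p$ and $\theta\in\R^{d+1}$, the \emph{atoms}. They form a finite set $\cA\subset\R^n$. The values of $g$ allowed by \eqref{model} form the convex set
\[
\cK=B\,Q\,\conv(\cA).
\]
Fix $\alpha\in(0,1/2)$. The \emph{detection threshold} $\Delta^*$ is the infimum of those $\Delta$ for which some test of \eqref{test} has both error probabilities at most $\alpha$, uniformly over the model. It is a function of the design. For $nB^2\ge p$, define
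\begin{equation}\label{rate}
h=\Big(\frac{p}{nB^2}\Big)^{1/(d+1)},\qquad s=nB^2h,\qquad R=\sqrt{ds}=\sqrt d\;p^{1/(2d+2)}(nB^2)^{d/(2d+2)} .
\end{equation}
Note that $s=ph^{-d}\ge1$. Also put $J=\min\{d+1,\lceil\log n\rceil\}$.

\subsection{Supremum of weighted scores}

In Example~\ref{ex1}, let $e=QY$ be the residual vector and let $\hat\sigma=\|e\|/\sqrt{n-r}$. The proposed statistic is
\begin{equation}\label{sws}
S_n=\cS(e)/\hat\sigma,\qquad \cS(y)=\max\{y\T u:\ u\in\cK,\ \|u\|\le1\}.
\end{equation}
For an atom $f$, the number $e\T f$ is the score of one plane. Hence $\cS(e)$ is the largest weighted sum of scores, over signed weights of total mass at most $B$ for which the sum has null variance at most $\sigma^2$. Without the variance constraint, the maximum would sit at a single plane and give the unstandardized SST. With it, the maximum can use combinations of planes that nearly cancel.

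The null distribution of $S_n$ does not depend on $(\gamma,\sigma)$. Let $c_\alpha$ be its upper $\alpha$ quantile, and let $W=\E\,\cS(\epsilon)$ for $\epsilon\sim N(0,I_n)$.

\begin{theorem}\label{t1}
Consider Example~\ref{ex1} under Assumption (A1), and let $x=\sqrt{2\log(6/\alpha)}$. The test that rejects when $S_n>c_\alpha$ has level $\alpha$. There are absolute constants $c$ and $C$ such that the following hold for every design.
\begin{enumerate}
\item[(i)] If $(W+x)^2\le c(n-r)$, the power is at least $1-\alpha$ whenever $\|g\|^2\ge Cx(W+x)$.
\item[(ii)] $W\le CR$.
\end{enumerate}
\end{theorem}

The condition in (i) is needed only because $\sigma$ is estimated. It holds for large $n$ if the dimensions are fixed and $B\le1$. The grouping variables may be discrete, degenerate or arbitrarily related to the other covariates.

\subsection{Estimating equations}

With unequal error variances, the null mean of $\cS(e)$ is unknown. A second statistic avoids this difficulty at a logarithmic cost. Let $\cN_0$ be the set of at most $s$ vectors given by Lemma~\ref{chain}. Let $P$ be the projection onto its span, and let $D$ be the diagonal part of $P$. Define
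\begin{equation}\label{ustat}
\cU(y)=|y\T(P-D)y|+B\max_{f\in\cA}\big\{|y\T(I-P)f|+|y\T Df|\big\}.
\end{equation}
The first term is a U-statistic for the coarse part of the signal, and the second scans what remains. A similar division between coarse and fine scales appears in \citet{ls}. The statistic is evaluated at the vector $\hat\psi$ of residuals from the null model.

\begin{theorem}\label{t2}
Suppose that Assumptions (A1) and (A2) hold and $B\le1$. Put $R'=R\sqrt{1+(\log n)/d}$. There are constants $C'$ and $C''$, depending only on $\alpha$ and the constant in (A2), such that rejecting when $\cU(\hat\psi)>C'R'$ has level $\alpha$ and has power at least $1-\alpha$ whenever $\|g\|^2\ge C''R'$.
\end{theorem}

The Appendix verifies (A2) for Examples~\ref{ex2} and~\ref{ex3} when the baseline design is regular. Nothing is assumed about the grouping variables.

\subsection{Asymptotic analysis}

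The next theorem shows that these bounds cannot be substantially improved. The design is now random, and so is $\Delta^*$. The notation $a_n=O_p(\Delta^*)$ means that for every $\ve>0$ there is $c>0$ with $P(\Delta^*\ge ca_n)\ge1-\ve$ for large $n$.

\begin{theorem}\label{t3}
Let $B=B_n\le1$.
\begin{enumerate}
\item[(i)] Let $d,p,r$ be fixed and $nB^2\to\infty$. Under Assumptions (A1) and (A3), $R=O_p(\Delta^*)$ in each of Examples~\ref{ex1}--\ref{ex3}.
\item[(ii)] Let $d=d_n$ satisfy $nB^2/(dJ^{3/2})\to\infty$. Let $\tX_i=X_i=1$, and let the $z_i$ be independent $N(0,I_d)$. Then $J^{-3/4}R=O_p(\Delta^*)$ in the linear probability model.
\end{enumerate}
\end{theorem}

In setting (ii), Theorems~\ref{t2} and~\ref{t3} determine $\Delta^*$ within a factor of order $(\log n)^{3/4}$. In the normal linear model with fixed dimensions the bounds match, and the value of knowing $T$ can be read off.

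\begin{corollary}\label{c1}
In Example~\ref{ex1}, under the conditions of Theorem~\ref{t3}(i), $\Delta^*$ has exact order $(nB^2)^{d/(2d+2)}$ in probability. If $B=1$ and the alternative is restricted to at most $T$ planes, the exact order is
\[
\begin{cases}
T\log n, & d+2\le T\le n^{\zeta}\ \text{ for a fixed }\zeta<d/(2d+2),\\
n^{d/(2d+2)}, & T\ge n^{d/(2d+2)} .
\end{cases}
\]
\end{corollary}

\subsection{Computation of critical value}

The quantile $c_\alpha$ is obtained by evaluating \eqref{sws} at simulated standard normal responses, with the covariates held fixed. Each evaluation is a second-order cone program in $O(pn^d)$ variables, so it takes polynomial time for fixed $d$.

The only tuning constant is $B$. If it is unknown but at most one, run the test at $B=1,1/2,1/4,\ldots$ down to $\sqrt{p/n}$, with a Bonferroni correction. Theorem~\ref{t1} then applies with $x$ of order $\sqrt{\log\log n}$.

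\section{Choice of the Weight}\label{s3}

When $\tX_i=X_i=1$, the WAST is proportional to $\sum_{i\ne j}\omega_{ij}e_ie_j$, where $\omega_{ij}$ is determined by the weight. The same is true of its multi-plane version. In the normal model, its parametric bootstrap critical value is a multiple of $\hat\sigma^2$. The WAST is therefore a \emph{quadratic test}: it rejects when $Y\T HY>c_H$, where the symmetric matrix $H$ and the number $c_H$ depend only on the design. The next theorem covers all such tests, and hence all weights chosen from the covariates.

\begin{theorem}\label{t4}
Let $\tX_i=X_i=1$, and let the $z_i$ be independent $N(0,I_d)$, with $d=d_n$ arbitrary. Let $B\le1$ and $nB^2\to\infty$. For every $\ve_0>0$ there is $c>0$ such that, for large $n$, the design has the following property with probability at least $1-\ve_0$. For every quadratic test with size at most $\alpha$ under $Y\sim N(0,I_n)$, there are alternatives of both kinds below, each with at most $J+1$ planes, at which the power is at most $\alpha+\ve_0$.
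\begin{enumerate}
\item[(i)] The errors are independent normal with variances in $[3/4,1]$, and
\[
\|g\|^2\ge cJ^{-3/2}(nB^2)^{d/(d+2)} .
\]
\item[(ii)] The errors are standard normal, $\max_{f\in\cA}|g\T f|\le\ve_0\sqrt n$, and
\[
\|g\|^2\ge cJ^{-3/2}(nB^2)^{\min\{d/(d+2),\,1/2\}} .
\]
\end{enumerate}
\end{theorem}

For every fixed $d$, both exponents exceed $d/(2d+2)$. The alternative in (ii) also shifts each normalized one-plane score $n^{-1/2}e\T f$ by at most $\ve_0$, so it barely changes the process that the SST maximizes.

The contrast is largest when there are many grouping variables. If $d\ge\log n$, part (i) shows that a WAST can miss a mean squared effect of order $B^2(\log n)^{-3/2}$. In that range $\cN_0=\{0\}$, so \eqref{ustat} reduces to the unstandardized SST. By Theorem~\ref{t2}, this test detects mean squared effects of order $B\sqrt{d/n}$.

\section{Conclusion}\label{s4}

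For an unknown number of change planes, the optimal weights on the planes must be allowed to be signed and to depend on the responses. Maximizing over them gives a test that attains the minimax order in the normal linear model of fixed dimension. No WAST attains it. These are worst-case statements, and they are compatible with good power of the WAST against a single plane.

Several gaps remain. Logarithmic factors separate the bounds outside the normal linear model and when $d$ grows. The critical value in Theorem~\ref{t2} is conservative, quantile regression is not covered, and no polynomial-time algorithm is claimed for growing $d$. Finite-sample power has not been studied numerically.

\section*{Appendix}

The following assumptions are used.
\begin{enumerate}
\item[(A1)] $\|X_i\|_\infty\le1$ for all $i$, the baseline matrix has rank $r<n$, and $nB^2\ge p$.
\item[(A2)] For a constant $C_1\ge1$, $\hat\psi=\mu+\epsilon+\delta$, where $\mu$ is nonrandom, the $\epsilon_i$ are independent with $\E e^{u\epsilon_i}\le e^{u^2/2}$, and $P(\|\delta\|>C_1)\le\alpha/2$. Under $H_0$, $\mu=0$. Under $H_1$, there is $\tilde m\in C_1B\,\conv(\cA)$ with $Q\tilde m=g$ and $\mu_i=w_i\tilde m_i$ for some $w_i\in[1/C_1,1]$.
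\item[(A3)] The covariates are independent draws from a fixed distribution. The first component of $X_i$ equals one, and $z_i$ has a density bounded by a multiple of some normal density.
\end{enumerate}

Assumption (A3) allows every bounded density with bounded support. It requires neither smoothness nor a lower bound on the density.

To verify (A2), call the baseline design \emph{regular} if $r$ is fixed, $\|\tX_i\|_\infty\le1$, and the eigenvalues of $n^{-1}\sum_i\tX_i\tX_i\T$ are bounded away from zero. Append $\tX_i$ to $X_i$ when forming $\cA$, so that the baseline columns are atoms. Put $\hat\psi_i=Y_i-F(\tX_i\T\hat\gamma)$, where $\hat\gamma$ solves $\sum_i\tX_i\hat\psi_i=0$ and $F$ is the identity in Example~\ref{ex3}. This equation is the gradient of a concave criterion. Divided by $n$, the expected criterion is uniformly coercive and is strongly concave on bounded sets. Its maximizer $\gamma^*$ therefore satisfies $\|\gamma^*-\gamma\|\le CB$ and $\hat\gamma-\gamma^*=O_p(n^{-1/2})$. The mean value theorem gives (A2) for large $n$, with $\tilde m_i=m_i+\tX_i\T(\gamma-\gamma^*)$.

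\section*{Appendix A\quad Proof of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Besides standard concentration and maximal inequalities, three published results are used.
\begin{itemize}
\item A subset of $\{0,1\}^n$ with VC dimension $V$ has at most $\mathrm e(V+1)(2\mathrm e/u)^V$ elements at mutual Hamming distance at least $nu$, for $0<u\le1$ \citep{haussler}.
\item $|\varphi^{(j)}(y)|\le\sqrt{j!}\,e^{-y^2/4}$ for all $j\ge0$ and $y\in\R$ \citep[formula 22.14.17]{as}.
\item If $q$ is a polynomial of degree at most two in standard normal variables and $\E q^2\ge1$, then $P(|q|\le u)\le C\sqrt u$ \citep{cw}.
\end{itemize}

\begin{lem}\label{chain}
Under (A1), every atom is a finite sum $f=\sum_{k\ge0}f^{(k)}$ with the following properties. As $f$ varies, $f^{(k)}$ takes at most $s2^{kd}$ values. The vector $f^{(0)}$ lies in a set $\cN_0\subset\cA\cup\{0\}$ of size at most $s$. For $k\ge1$, $\|f^{(k)}\|^2\le Cnh2^{-k}$.
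\end{lem}
\noindent{\bf Proof of Lemma \ref{chain}.}
On a finite set, every halfspace agrees with one whose last coefficient is nonzero. The halfspaces with last coefficient $+1$ form an affine family with $d$ free parameters, and so have VC dimension at most $d$. The same holds for $-1$. By Haussler's bound and (A1), there is an absolute $C_0\ge3$ such that, for $0<u\le1$, $\cA$ contains a $\sqrt{nu}$-net of size at most $p(C_0/u)^d$.

Let $\cN_k$ be such a net for $u=C_0h2^{-k}$. If this number exceeds one, take $\cN_k=\{0\}$. Then $|\cN_k|\le s2^{kd}$, and $\cN_k=\cA$ for large $k$. Starting from $f_k=f$ at such a $k$, let $f_{k-1}$ be a nearest point to $f_k$ in $\cN_{k-1}$, chosen by a fixed rule. Put $f^{(0)}=f_0$ and $f^{(k)}=f_k-f_{k-1}$. Since $f^{(k)}$ is a function of $f_k$, the claims follow. \qed

The next proof uses Maurey's sampling argument, which \citet{bellec} applied to localized Gaussian widths. Sampling at all scales together avoids a logarithmic factor, as in the entropy bound of \citet{bp}.

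\begin{lem}\label{width}
Under (A1), $W\le C\sqrt{ds}$.
\end{lem}
\noindent{\bf Proof of Lemma \ref{width}.}
Let $u\in\cK$ with $\|u\|\le1$. Write $u=BQ\,\E_*f$, where $f$ is a random atom and $\E_*$ denotes expectation over auxiliary sampling. Put $u_k=BQ\,\E_*f^{(k)}$, $k^*=\lceil\log_2s\rceil$ and $u_*=\sum_{k>k^*}u_k$. Since $B^2\|f^{(k)}\|^2\le Cs2^{-k}$, we have $\|u_*\|\le C$. The Gaussian maximal inequality gives
\begin{equation}\label{tail}
\E\sup_u\epsilon\T u_*\le C\sum_{k>k^*}\{s2^{-k}(\log s+kd)\}^{1/2}\le C\{d(1+\log s)\}^{1/2}\le C\sqrt{ds}.
\end{equation}

For $1\le k\le k^*$, let $s_k=\lceil s2^{-k/2}\rceil$, so that $s_k\le3s2^{-k/2}$. Let $\hat u_k$ be the average of $s_k$ independent copies of $BQf^{(k)}$, drawn independently over $k$. The vector $\hat u=u_0+\sum_{k=1}^{k^*}\hat u_k$ has mean $u-u_*$, and
\[
\E_*\|\hat u\|^2\le\|u-u_*\|^2+C\sum_k s2^{-k}/s_k\le C .
\]
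The term $u_0$ lies in the span $V$ of $Q\cN_0$, which has dimension at most $s$. The sum $\sum_k\hat u_k$ lies in a finite set $\mathcal Y$ that does not depend on $u$. Counting multisets gives
\[
\log|\mathcal Y|\le\sum_{k=1}^{k^*}s_k\log\{\mathrm e(1+s2^{kd}/s_k)\}\le C\sum_{k\ge1}s2^{-k/2}kd\le Cds .
\]
Let $P_y$ be the projection onto $V+\R y$. Then
\[
\epsilon\T(u-u_*)=\E_*\,\epsilon\T\hat u\le C\max_{y\in\mathcal Y}\|P_y\epsilon\| .
\]
By Gaussian concentration, this maximum has mean at most $\sqrt{s+1}+\sqrt{2\log|\mathcal Y|}$. Adding \eqref{tail} completes the proof. \qed

\begin{lem}\label{key}
Let $\cK\subset\R^n$ be any compact convex set containing $0$, and define $\cS$ by \eqref{sws}. For $g\in\cK$, $\xi\in\R^n$ and $y=g+\xi$,
\[
\|g\|^2+2\xi\T g\le2\,\cS(y)\max\{1,\ \cS(y)-\cS(\xi)\}.
\]
\end{lem}
\noindent{\bf Proof of Lemma \ref{key}.}
Let $\varsigma(y)=\max_{u\in\cK}y\T u\ge0$. The support function of the intersection of $\cK$ with the unit ball is an infimal convolution:
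\[
\cS(y)=\min_v\{\|v\|+\varsigma(y-v)\}.
\]
Take a minimizer $v$, and put $\varsigma=\varsigma(y-v)$. Using $v-g$ in the same formula at $\xi$ gives $\cS(\xi)\le\|v-g\|+\varsigma$. Hence
\[
\|v\|^2-\|v-g\|^2\le2\|v\|(\|v\|-\|v-g\|)\le2\|v\|\{\cS(y)-\cS(\xi)\}.
\]
Since $g\in\cK$, we also have $(y-v)\T g\le\varsigma$, and so
\[
\|v\|^2-\|v-g\|^2=2v\T g-\|g\|^2\ge\|g\|^2+2\xi\T g-2\varsigma .
\]
Combine the two bounds and use $\|v\|+\varsigma=\cS(y)$. \qed

The lower bounds use the step function
\[
\psi(u)=2^{-J}\sum_{j=0}^J(-1)^j\binom Jj\mathbf 1(u\ge j).
\]
It equals $2^{-J}(-1)^j\binom{J-1}j$ on $[j,j+1)$ and vanishes outside $[0,J)$. Therefore $|\psi|\le1/2$, $\int|\psi|=1/2$ and $1/8\le\sqrt J\int\psi^2\le1/4$.

For $0<\eta\le1/20$, put $b=\eta/(1000J)$ and $\nu=b/\sqrt J$. Let $x$ range over a maximal $\eta$-separated subset of the ball of radius $1/2$ in $\R^{d-1}$, and set $w=(\sqrt{1-\|x\|^2},x\T)\T$. For $d=1$, set $w=1$. Let $o$ range over $(o_0+\eta\mathbb Z)\cap[0,1/2]$, where $o_0$ is arbitrary. Call the functions
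\[
\phi(z)=\psi\{(w\T z-o)/b\}
\]
\emph{ripples}, and list them as $\phi_1,\ldots,\phi_N$. Each is a combination of $J+1$ parallel planes with total absolute effect one. Below, $\avg$ denotes the average over ripples, and $\langle\cdot,\cdot\rangle$ is the inner product under $N(0,I_d)$.

\begin{lem}\label{ripple}
We have $N\ge(3\eta)^{-d}$, $\langle\phi_t,\phi_t\rangle\ge\nu/40$, and $\avg_t\phi_t(z)^2\le\eta$ for all $z$. Moreover, $\langle\phi_t,\phi_{t'}\rangle=\nu(G_{tt'}+G'_{tt'})$, where $G$ is symmetric with absolute row sums at most one and $|G'_{tt'}|\le n^{-3}$.
\end{lem}
\noindent{\bf Proof of Lemma \ref{ripple}.}
There are at least $(2\eta)^{-(d-1)}$ directions and at least $1/(3\eta)$ offsets. Ripples with a common direction have disjoint supports, on which $|w\T z|\le1$. These facts give the first three claims, and also $\langle\phi_t,\phi_t\rangle\le\nu/10$.

Take two ripples whose parameters $(x,o)$ and $(x',o')$ are at distance $\rho\ge\eta$. We claim that
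\begin{equation}\label{decay}
|\langle\phi,\phi'\rangle|\le\nu\{\eta/(50\rho)\}^J .
\end{equation}
Let $\vartheta\le\pi/3$ be the angle between $w$ and $w'$, and let $\omega=\sin\vartheta$. If $\omega=0$, the supports are disjoint, so assume $\omega>0$. Given $w\T z=u$, the variable ${w'}\T z-o'$ is normal with mean $y=u\cos\vartheta-o'$ and standard deviation $\omega$. For smooth $F_0$, the integral $\int\psi(v/b)F_0(v)\,dv$ is an integrated finite difference of order $J-1$, and is bounded in absolute value by $b^J\sup_{[0,Jb]}|F_0^{(J-1)}|$. Hence
\begin{equation}\label{c}
|\E(\phi'\mid w\T z=u)|\le(b/\omega)^J\sqrt{J!}\,\max_{0\le v\le Jb}e^{-(v-y)^2/(4\omega^2)} .
\end{equation}
If $\omega\ge\rho/10$, this is at most $(10bJ/\rho)^J$. Otherwise $\|x-x'\|\le\rho/8$, so $|o-o'|\ge0.9\rho$. For $u$ in the support of $\phi$ we then have
\[
|v-y|\ge|o-o'|-Jb-(1-\cos\vartheta)\ge\rho/2 .
\]
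Since $\sup_{u>0}u^Je^{-u^2/16}\le(8J)^{J/2}$, the right side of \eqref{c} is again at most $(10bJ/\rho)^J$. Multiplying by $\E|\phi|\le b=\nu\sqrt J$ proves \eqref{decay}.

Suppose that $J=d+1$. At most $(5\cdot2^k)^d$ parameters lie within distance $2^{k+1}\eta$ of a given one. By \eqref{decay}, the off-diagonal entries in a row sum to at most $\nu\sum_{k\ge0}(5\cdot2^k)^d(2^{-k}/50)^{d+1}\le\nu/2$ in absolute value, so we may take $G'=0$. If instead $J=\lceil\log n\rceil$, each off-diagonal entry is at most $50^{-J}\nu\le n^{-3}\nu$, and we take $G$ diagonal. \qed

\begin{lem}\label{lower}
Let $K\ge1$ be an integer, let $\ell\ge1$, and define $a>0$ by $na^2=dJ^{3/2}\ell e^\ell K^{2/d}$. Suppose that $Ka\le B\le1$ and $K\ell d\to\infty$. Consider either setting of Theorem~\ref{t3}. In setting (i), suppose also that $K\ell a^2+K^2\ell^2/n\to0$. Then $K\ell d=O_p(\Delta^*)$, even for alternatives with at most $K(J+1)$ planes.
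\end{lem}
\noindent{\bf Proof of Lemma \ref{lower}.}
Fix a small $\ve>0$ and take $\eta=\ve e^{-\ell}K^{-2/d}$. Then
\begin{equation}\label{par}
N\ge K^2e^{\ell d}(3\ve)^{-d},\qquad \lambda:=na^2\nu=\ve\ell d/1000 .
\end{equation}
Set $\gamma=0$ and $\sigma=1$. In Example~\ref{ex3}, use the linear probability model. In Steps 1 and 2, constants do not depend on $\ve$.

\emph{Step 1: the prior.} Let $P_z$ be the law of $z_i$. We first arrange that
\begin{equation}\label{dom}
dP_z/dz\le\kappa\varphi,\qquad \avg_t\int\phi_t^2\,dP_z\ge c\nu .
\end{equation}
In setting (ii) this holds with $\kappa=1$. In setting (i), the model is invariant under affine changes of $z$. Choose coordinates in which the dominating normal density has covariance $I_d/4$ and the point $(1/4,0,\ldots,0)$ belongs to the support of $P_z$. The first inequality follows. The ball of radius $0.1$ around this point has positive probability, and on it $w\T z\in[0.1,0.35]$ for every direction $w$. For such $z$ and each $w$, the sum of $\phi(z)^2$ over offsets has mean $(b/\eta)\int\psi^2$ when $o_0$ is uniform on $[0,\eta)$. There are at most $1/\eta$ offsets, so some $o_0$ gives the second inequality.

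Draw $t_1,\ldots,t_K$ independently and uniformly, draw independent random signs $\tau_k$, and put
\[
m(z)=a\sum_{k\le K}\tau_k\phi_{t_k}(z).
\]
This is an admissible effect with $K(J+1)$ planes, and $|m|\le1/2$. By \eqref{par}, the $t_k$ are distinct with probability at least $1/2$. Given that they are distinct, $\int m^2dP_z$ has mean at least $cKa^2\nu$ by \eqref{dom}. By Lemma~\ref{ripple}, it never exceeds $2\kappa Ka^2\nu$. Hence the event
\[
\cE=\Big\{\text{the }t_k\text{ are distinct and }\int m^2dP_z\ge cKa^2\nu\Big\}
\]
has probability at least $c$, after decreasing $c$. In setting (i),
\[
n\,\E\int m^4\varphi\le na^4(3K^2\eta^2+K\eta)\to0 .
\]
There we add to $\cE$ the requirement $n\int m^4\varphi\le\delta_n$, where $\delta_n\to0$ slowly. The prior is the law of $m$ given $\cE$.

\emph{Step 2: the likelihood ratio.} First consider $n'=\lceil2\kappa n\rceil$ pairs $(z,Y)$ with $z\sim N(0,I_d)$. Let $p_u$ be the density of $Y$ when the linear predictor is $u$. In each model, for $|u|,|u'|\le1/2$,
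\[
\int p_up_{u'}/p_0=1+I_0uu'+O(u^4+u'^4),\qquad 0<I_0\le1 .
\]
The remainder is zero in the linear probability model. Let $m$ and $m'$ be independent draws, with $\cE'$ the event corresponding to $m'$. The chi-squared divergence of the mixture from the null is therefore at most
\[
P(\cE)^{-2}\,\E\big[\mathbf 1_{\cE'}\{\exp(n'|\langle m,m'\rangle|+o(1))-1\}\big],
\]
where the expectation is under the unconditioned law.

Fix $m'$ in $\cE'$. Lemma~\ref{ripple} gives $|\langle\phi_t,m'\rangle|\le a\nu(y_t+Kn^{-3})$, where $0\le y_t\le1$ and $\sum_ty_t\le K$. Put $\lambda'=n'a^2\nu$, which is at most $\ell d$ for small $\ve$. Since $\ell dK^2\le nK^2a^2\le n$, we obtain
\[
n'|\langle m,m'\rangle|\le\lambda'\sum_ky_{t_k}+n^{-2}.
\]
By convexity and \eqref{par},
\[
\E\exp\Big(\lambda'\sum_ky_{t_k}\Big)\le(1+e^{\lambda'}K/N)^K\le e^{3\ve}.
\]
The total variation distance between the mixture and the null is thus at most $C\sqrt\ve+o(1)$.

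Now keep each pair with probability $(dP_z/dz)/(\kappa\varphi)$. With probability tending to one, at least $n$ pairs remain. Take the first $n$, and generate their other covariates from the conditional law given $z$. This produces the original experiment, so the same bound holds for it. Consequently, the total variation distance given the design has mean at most $C\sqrt\ve+o(1)$.

\emph{Step 3: the size of the signal.} Identify functions with their vectors of values at $z_1,\ldots,z_n$. On $\cE$, we have $n\int m^2dP_z\ge cK\lambda\to\infty$ and $|m|\le1$. Chebyshev's inequality gives $\|m\|^2\ge cK\lambda/2$ with probability tending to one.

Let $M=\avg_t\phi_t\phi_t\T$, an $n\times n$ matrix. For $i\ne j$, \eqref{dom} and Lemma~\ref{ripple} give
\begin{equation}\label{frob}
\E M_{ij}^2\le\kappa^2\avg_{t,t'}\langle\phi_t,\phi_{t'}\rangle^2\le2\kappa^2\nu^2(N^{-1}+n^{-6}),\qquad M_{ii}\le\eta .
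\end{equation}
Since $N\to\infty$ and $\eta=1000J^{3/2}\nu$, it follows that $\E\|M\|_F=o(n\nu)$. Therefore
\[
\E\|(I-Q)m\|^2\le P(\cE)^{-1}Ka^2\sqrt r\;\E\|M\|_F=o(K\lambda).
\]
Thus $\|g\|^2\ge cK\lambda/4$ with probability tending to one.

On designs with $\Delta^*<cK\lambda/4$, the conditional total variation distance must then be at least $1-2\alpha-o_p(1)$. By Step 2 and Markov's inequality, these designs have probability at most $C\sqrt\ve+o(1)$. Since $\ve$ is arbitrary, the lemma follows. \qed

\noindent{\bf Proof of Theorem \ref{t1}.}
The level follows because $S_n$ is pivotal, and (ii) is Lemma~\ref{width}. For (i), take $\sigma=1$ and write $n_0=n-r$, $\xi=Q\epsilon$ and $W_x=W+x$. Then $e=g+\xi$. We may assume $W_x\le\sqrt{n_0}/4$ and $\|g\|\ge4x$. The function $\cS$ is $1$-Lipschitz, so with probability at least $1-\alpha$,
\[
|\cS(\xi)-W|\le x,\qquad \big|\|\xi\|-\sqrt{n_0}\big|\le2x,\qquad |\xi\T g|\le x\|g\| .
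\]
The first two bounds imply $c_\alpha\le W_x/(1-2x/\sqrt{n_0})\le W_x+x$.

Suppose that all three bounds hold and the test accepts. Then $\|g\|^2+2\xi\T g$ lies between $\|g\|^2/2$ and $3\|g\|^2/2$. Hence
\[
\cS(e)\le(W_x+x)\hat\sigma,\qquad \hat\sigma^2\le(1+2x/\sqrt{n_0})^2+\tfrac32\|g\|^2/n_0 .
\]
Using only $\cS(\xi)\ge0$, Lemma~\ref{key} gives $\|g\|^2\le CW_x^2(1+\|g\|^2/n_0)$. If the constant $c$ in the theorem is small, this forces $\|g\|^2\le n_0$. It follows that $\cS(e)\le CW_x$ and
\[
\cS(e)-\cS(\xi)\le4x+2W_x\|g\|^2/n_0 .
\]
A second application of Lemma~\ref{key} gives $\|g\|^2\le CxW_x+CW_x^2\|g\|^2/n_0$. For small $c$, the last term can be absorbed on the left. So acceptance implies $\|g\|^2\le CxW_x$. \qed

\noindent{\bf Proof of Theorem \ref{t2}.}
Constants here depend on $\alpha$ and $C_1$. Under $H_1$, the bounds on $w_i$ give $\mu\T\tilde m\ge\|\tilde m\|^2/C_1$ and $\mu\T D\mu\le\mu\T D\tilde m$. Since $\tilde m\in C_1B\,\conv(\cA)$,
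\[
\|P\mu\|^2=\mu\T(P-D)\mu+\mu\T D\mu\le C_1\cU(\mu),\qquad \mu\T\tilde m\le\|P\mu\|\|\tilde m\|+C_1\cU(\mu).
\]
Hence
\begin{equation}\label{sig}
\cU(\mu)\ge c\|\tilde m\|^2 .
\end{equation}

The matrix $P-D$ has zero diagonal, operator norm at most one and squared Frobenius norm at most $s$. Therefore
\[
\E|\epsilon\T(P-D)\epsilon|\le\sqrt{2s},\qquad \E|\mu\T(P-D)\epsilon|\le\|\mu\|,\qquad \E\|(P-D)\epsilon\|\le\sqrt s .
\]
Let $\Pi$ be $I-P$ or $D$. We have $(I-P)f^{(0)}=0$ and $\|Df^{(0)}\|^2\le\sum_iP_{ii}^2\le s\le nh$, the last step because $B\le1$. By Lemma~\ref{chain}, $B^2\|\Pi f^{(k)}\|^2\le Cs2^{-k}$ for every $k\ge0$. Thus $B\|\Pi f\|\le C\sqrt s$. The sub-Gaussian maximal inequality and $s\le n$ give
\[
B\,\E\max_f|\epsilon\T\Pi f|\le C\sum_{k\ge0}\{s2^{-k}(\log2s+kd)\}^{1/2}\le CR' .
\]
Expand $\cU(\mu+\epsilon+\delta)$ and apply Markov's inequality on the event $\|\delta\|\le C_1$. With probability at least $1-\alpha$,
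\[
|\cU(\hat\psi)-\cU(\mu)|\le C(\|\mu\|+R').
\]
Under $H_0$, $\mu=0$, which gives the level. Under $H_1$, the power follows from \eqref{sig}, $\|\mu\|\le\|\tilde m\|$ and $\|g\|\le\|\tilde m\|$. \qed

\noindent{\bf Proof of Theorem \ref{t3}.}
Apply Lemma~\ref{lower} with $\ell=1$ and
\[
K=\Big\lfloor\{nB^2/(\mathrm e\,dJ^{3/2})\}^{d/(2d+2)}\Big\rfloor .
\]
Then $K\to\infty$, $Ka\le B$, and $Kd\ge cJ^{-3/4}\sqrt d\,(nB^2)^{d/(2d+2)}$. In setting (i), $J$ and $p$ are bounded, $Ka^2\le1/K\to0$, and $K^2/n\le n^{-1/(d+1)}\to0$. \qed

\noindent{\bf Proof of Corollary \ref{c1}.}
The first claim combines Theorems~\ref{t1} and~\ref{t3}. For $T\ge n^{d/(2d+2)}$, replace $K$ in the last proof by $\min\{K,\lfloor T/(d+2)\rfloor\}$, which has the same order.

For $d+2\le T\le n^\zeta$, take $K=\lfloor T/(d+2)\rfloor$ and $\ell=c\log n$ with $c$ small. Then $Ka$ decays as a power of $n$, and Lemma~\ref{lower} gives the lower bound. For the upper bound, $g$ lies in one of at most $(Cn)^{dT}$ known subspaces of dimension at most $pT$. Let $\Lambda_n$ be the largest norm of the projection of $e/\hat\sigma$ onto one of them. This statistic is pivotal, and under $H_0$ it is $O_p(\sqrt{T\log n})$. Under $H_1$,
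\[
\Lambda_n\ge\frac{\|g\|-O_p(1)}{1+o_p(1)+\|g\|/\sqrt{n-r}} .
\]
Since $T\log n=o(n)$, the signal $\|g\|^2\ge CT\log n$ is detected. \qed

\noindent{\bf Proof of Theorem \ref{t4}.}
(i) Fix a small $\ve>0$. Take $\eta=\ve(nB^2)^{-2/(d+2)}$ and $\lambda=nB^2\nu$, which has the order claimed for $\|g\|^2$. Discard directions until
\[
(nB^2)^{2d/(d+2)}\le N\le n^2+1/\eta .
\]
The bounds of Lemma~\ref{ripple} on inner products and on $\avg_t\phi_t^2$ remain valid, and $\lambda\le\ve\sqrt N$. The candidate alternatives are $m=B\phi_t$.

We have $n\nu\ge c\ve n^{1/3}J^{-3/2}$. By Chernoff's bound, with probability tending to one, every candidate has $\|m\|^2\ge c\lambda$ and at most $2n\eta$ nonzero entries. By the Cauchy--Schwarz inequality, $\|g\|^2\ge(1-2\eta)\|m\|^2$.

Let $M=\avg\,mm\T$, and use a superscript $0$ for the off-diagonal part of a matrix. The calculation in \eqref{frob} gives $\E\|M^0\|_F^2\le3\ve^2$ and $M_{ii}\le\ve$. So with probability at least $1-3\ve$,
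\[
\|M^0\|_F\le\sqrt\ve,\qquad \|M\|_{\rm op}\le2\sqrt\ve .
\]
Fix a design with all these properties and a quadratic test. The case $H=0$ is trivial, so scale to $\|H\|_F=1$. Let $H_i$ be the $i$th row of $H$, and put $v(m)=\|Hm\|^2+\sum_im_i^2\|H_i\|^2$. Then $\avg\,m\T H^0m\le\sqrt\ve$ and $\avg\,v(m)\le3\sqrt\ve$. Some candidate therefore satisfies
\begin{equation}\label{pick}
m\T H^0m+\ve^{-1/4}v(m)\le4\ve^{1/4}.
\end{equation}

Let $Y=m+\Lambda\epsilon$, where $\epsilon\sim N(0,I_n)$ and $\Lambda={\rm diag}(\sqrt{1-m_i^2})$. The difference $Y\T HY-\epsilon\T H\epsilon$ has mean $m\T H^0m$. Its variance is
\[
4\|\Lambda Hm\|^2+2\|\Lambda H\Lambda-H\|_F^2\le Cv(m).
\]
By \eqref{pick}, there is a random variable $\chi$ with $\E\chi^2\le1$ such that the difference is at most
\[
4\ve^{1/4}-\ve^{-1/4}v(m)+C\sqrt{v(m)}\,|\chi|\le\ve^{1/4}(4+C\chi^2).
\]
It exceeds $\ve^{1/8}$ with probability at most $C\ve^{1/8}$. Since $\epsilon\T H\epsilon$ has variance $2$, the Carbery--Wright inequality bounds the power by $\alpha+C\ve^{1/16}$. Choose $\ve$ small in terms of $\ve_0$.

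(ii) Repeat the argument with $\eta=\ve\min\{(nB^2)^{-2/(d+2)},(nB^2)^{-1/2}\}$. The diagonal of $M$ now has Frobenius norm at most $\sqrt nB^2\eta\le\ve$. So the argument applies with $H$ in place of $H^0$ and $\Lambda=I$, after changing the absolute constants. Finally, the entries of $Qf$ lie in $[-1,1]$, and therefore $|g\T f|\le\sum_i|m_i|\le nB\eta\le\ve\sqrt n$. \qed

\begin{thebibliography}{99}\small
\bibitem[Abramowitz and Stegun(1964)]{as} Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\bibitem[Andrews and Ploberger(1994)]{ap} Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62:1383--1414.
\bibitem[Ball and Pajor(1990)]{bp} Ball, K. and Pajor, A. (1990). The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, pages 25--32. Cambridge University Press.
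\bibitem[Baraud(2002)]{baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606.
\bibitem[Bellec(2019)]{bellec} Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli}, 25:3016--3040.
\bibitem[Carbery and Wright(2001)]{cw} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248.
\bibitem[Davies(1977)]{davies} Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 64:247--254.
\bibitem[Fan et~al.(2017)]{fan} Fan, A., Song, R., and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. \emph{Journal of the American Statistical Association}, 112:769--778.
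\bibitem[Haussler(1995)]{haussler} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69:217--232.
\bibitem[Ingster and Suslina(2003)]{is} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem[Kang et~al.(2022)]{kang} Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.
\bibitem[Lee et~al.(2011)]{lee} Lee, S., Seo, M. H., and Shin, Y. (2011). Testing for threshold effects in regression models. \emph{Journal of the American Statistical Association}, 106:220--231.
\bibitem[Lepski and Spokoiny(1999)]{ls} Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli}, 5:333--358.
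\bibitem[Li et~al.(2021)]{li} Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: estimation theory and applications in subgroup identification. \emph{Statistics in Medicine}, 40:3440--3459.
\bibitem[Liu et~al.(2024)]{liu} Liu, X., Huang, J., Zhou, Y., Zhang, F., and Ren, P. (2024). Efficient subgroup testing in change-plane models. arXiv:2408.00602.
\bibitem[Siegel and Xu(2024)]{sx} Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24:481--537.
\bibitem[Wei et~al.(2019)]{wwg} Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{The Annals of Statistics}, 47:994--1024.
\end{thebibliography}
\end{document}
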